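\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}

\title{A Masking Criterion For Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\begin{center}
\textbf{Abstract}
\end{center}
Quantile regression is identified by requiring the sign of the error to be independent of the predictor. This can hold even though the sign depends on the predictor's innovation, because heteroscedasticity may mask the dependence. We determine which kinds of dependence can be masked. For an innovation with a finite mean, masking is possible if and only if the sign and the innovation are not quadrant dependent. A half-plane condition on characteristic functions tells exactly how many finite moments the volatility can have. The same conditions are necessary and sufficient for masking by a stationary and ergodic predictor.
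\end{quote}

\section{Introduction}

Quantile regression describes a conditional quantile of a response and leaves the rest of its distribution unspecified; see Koenker (2005). In financial applications the predictor is often persistent and heteroscedastic, and its innovation is correlated with the regression error; see Lee (2016) and Fan and Lee (2019). It is therefore useful to know what the identification condition says about the joint distribution of the error and the innovation.

Peng and Qi (2025) study this problem for the model
\begin{equation}\label{model}
\left\{\begin{array}{l}
Y_t=\alpha_q+\beta_qX_t+U_t,\quad X_t=\mu+\rho X_{t-1}+\sum_{j=0}^\infty c_jV_{t-j},\\
U_t=\sigma_{t,y}\varepsilon_t,\quad V_t=\sigma_{t,x}\eta_t,
\end{array}\right.
\end{equation}
where $q\in(0,1)$, $\rho\in(-1,1]$, the volatilities are positive and stationary, and the vectors $(\varepsilon_t,\eta_t)$ are independent and identically distributed. We take $c_0=1$ and assume that $(\varepsilon_t,\eta_t)$ is independent of $\{(X_{u-1},V_{u-1},\sigma_{u,x},\sigma_{u,y}):u\le t\}$. The usual identification condition is
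\begin{equation}\label{usual}
\P(U_t\le0|X_t)=q,
\end{equation}
and it follows from the simplified condition
\begin{equation}\label{simple}
\P(\varepsilon_t\le0|\eta_t)=q.
\end{equation}
Here $X_t=\eta_tZ+W$, where $Z=\sigma_{t,x}$ and $W$ collects the past. Peng and Qi (2025) prove that (\ref{usual}) implies (\ref{simple}) if $\eta_t$ has a moment generating function and all moments of $Z$ and $W$ are finite. They also ask whether characteristic functions can be used instead.

Their conditions concern tails and make no use of the way $\varepsilon_t$ depends on $\eta_t$. We start from this dependence. Fix a random vector $(X,Y)$, standing for $(\varepsilon_t,\eta_t)$, such that $\P(X\le0)=q$ but $I(X\le0)$ is not independent of $Y$. Call $(Z,W)$ a \emph{mask} if it is independent of $(X,Y)$, $\P(Z>0)=1$, and
\[
\P(X\le0|YZ+W)=q.
\]
The first question is which distributions of $(X,Y)$ admit a mask. The second is how many finite moments the scale $Z$ of a mask can have. The third is whether masks occur within model (\ref{model}), where $W$ is not free but is generated by earlier volatilities and innovations.

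Several earlier results are related. Pomatto, Strack and Tamuz (2020), building on Ruzsa and Sz\'ekely (1988), show that independent additive noise can make two distributions with different means stochastically ordered. A mask has to make the two conditional distributions of $Y$ equal. Jacobsen et al.\ (2009) show that a cancellation property of multiplicative convolution, relative to a power law, is decided by the zeros of a Mellin transform. Particular masks are implicit in Borkovec and Kl\"uppelberg (2001): a stationary unit root process with ARCH errors gives $(Z,W)$ for which $W$ and $\eta Z+W$ have the same distribution. Work on location-scale mixtures, such as Nguyen and Nguyen (2026), concerns the opposite problem of recovering the distribution of $(Z,W)$ when that of $Y$ is known.

In this note we answer the three questions with necessary and sufficient conditions. When $\E|Y|<\infty$, a mask exists if and only if $I(X\le0)$ and $Y$ are neither positively nor negatively quadrant dependent in the sense of Lehmann (1966). Equivalently, two different distributions with finite means can be made equal by a random increasing affine map if and only if their distribution functions cross. Next, we characterize the existence of a mask with $\E Z^p<\infty$. If $Y$ has all moments and its two conditional distributions first differ in the $k$-th moment, the critical value of $p$ lies in $[k-1,k)$, and it is an integer only when these distributions are comparable in the $k$-convex order. Finally, model (\ref{model}) imposes no further restriction. In particular, for every $p$, (\ref{usual}) can hold without (\ref{simple}) for a stationary AR(1) predictor with normal $\eta_t$ and $\E\sigma_{t,x}^p<\infty$.

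\section{Main Results}

We first prove three lemmas. They construct a mask, relate the criterion to stochastic orders, and solve a stationarity equation. Four theorems then answer the questions above.

Throughout, $c$ and $C$ are positive constants that may change, $\jb{x}=1+|x|$, and $f\asymp g$ means $cg\le f\le Cg$. We write $\hat f(t)=\int e^{itx}f(x)dx$ and call $f$ band-limited if $\hat f$ has compact support. Squaring a real band-limited Schwartz function gives, after normalization, a band-limited Schwartz density. Convolving with it gives band-limited densities $f\asymp\jb{x}^{-a}$ for every $a>1$.

With $(X,Y)$ as in the introduction, put
\[
\xi=I(X\le0)-q,\qquad \Delta(t)=\E(\xi e^{itY}),\qquad m_j=\E(\xi Y^j).
\]
Thus $m_0=0$, and $\Delta\not\equiv0$ is $q(1-q)$ times the difference of the two conditional characteristic functions of $Y$. An independent vector $(Z,W)$ with $Z>0$ is a mask if and only if
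\begin{equation}\label{mask}
\E\{e^{itW}\Delta(tZ)\}=0\quad\text{for all }t>0.
\end{equation}
Let $p\ge0$ and $\E|Y|^s<\infty$ for some $s>p$. If $m_j=0$ for all integers $j\le p$, then Taylor's formula gives, possibly for a smaller $s>p$,
\begin{equation}\label{Delta}
|\Delta(t)|\le C\min(1,t^s),\qquad t>0.
\end{equation}
We can then define, on the upper half-plane $\HH=\{\zeta:\operatorname{Im}\zeta>0\}$,
\[
K_p(\zeta)=\int_0^\infty e^{it\zeta}\Delta(t)\,t^{-p-1}dt.
\]
Our criterion is the following.

\medskip
\noindent\textbf{(M$_p$):} $m_j=0$ for all integers $j\le p$, and $K_p(\HH)$ is not contained in any closed half-plane whose boundary passes through the origin.
\medskip

The function $K_p$ is analytic, is not identically zero, and tends to zero as $\operatorname{Im}\zeta\to\infty$. Hence it is not constant, and $K_p(\HH)$ is open.

\begin{lemma}\label{lem1}
Assume $0\le p<s$, $\E|Y|^s<\infty$, and (M$_p$). Then there are $r\in(p,s)$ and a mask $(Z,W)$ such that $Z\ge1$,
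\[
\P(Z>x)\asymp\jb{x}^{-r}\quad\text{and}\quad\P(|W|>x)\le C\jb{x}^{-r}\quad\text{for }x\ge0,
\]
and $(Z,W)$ has a density that is positive on $[2,\infty)\times\R$.
\end{lemma}

\begin{proof}
We may assume (\ref{Delta}). By (M$_p$) and the compactness of the unit circle, the origin is an interior point of the convex hull of finitely many values $K_p(\zeta_j)$. This remains true after small changes of these values.

For $t>0$ we have $e^{it\zeta_j}=\hat f_j(t)$ for a Cauchy density $f_j$. As $\epsilon\downarrow0$, the function $\theta_j(x)=f_j(x)(1+\epsilon x^2)^{-s}$ tends to $f_j$ in $L^1$ and $L^2$. Since $\Delta(t)t^{-p-1}$ is integrable on $(0,1)$ and square integrable on $(1,\infty)$, the integral $\int_0^\infty\hat\theta_j(t)\Delta(t)t^{-p-1}dt$ tends to $K_p(\zeta_j)$. Fix a small $\epsilon$. By dominated convergence, these integrals change little when $p$ is replaced by a sufficiently close $r\in(p,s)$. A nonnegative combination of the $\theta_j$ is therefore a density $\theta\asymp\jb{x}^{-2s-2}$ with
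\begin{equation}\label{zero}
\int_0^\infty\hat\theta(u)\Delta(u)u^{-r-1}du=0.
\end{equation}

Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=0$ on $(0,1]$ and $\chi=1$ on $[2,\infty)$. By (\ref{zero}),
\[
R(t):=\int_0^\infty\chi(u/t)\hat\theta(u)\Delta(u)u^{-r-1}du
=\int_0^{\infty}\{\chi(u/t)-1\}\hat\theta(u)\Delta(u)u^{-r-1}du.
\]
The $j$-th derivative of $\chi(u/t)-1$ in $t$ is bounded by $C_jt^{-j}I(u\le2t)$. Hence (\ref{Delta}) gives $|R^{(j)}(t)|\le C_jt^{s-r-j}$ for $t>0$ and $j\ge0$.

Choose a smooth complex function $\gamma$, supported in an interval $[u_0,u_1]\subset(0,\infty)$, with $\int\gamma(u)\Delta(u)u^{-r-1}du=1$. For $z\ge L\ge2$, let $g_z$ be the real Schwartz function with
\[
\hat g_z(u)=\gamma(u)R(u/z),\qquad u>0,
\]
and let $g_z=0$ for $z<L$. Then $\int g_z=0$. Each derivative of $\hat g_z$ is $O(z^{r-s})$ and has a fixed compact support, so integration by parts gives $|g_z(x)|\le Cz^{r-s}\jb{x}^{-2s-2}$. Take $L$ so large that $|g_z|\le\theta/2$ for all $z$.

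Let $Z$ have density $c_Z\chi(z)z^{-r-1}$ and, given $Z=z$, let $\Theta$ have density $\theta-g_z$. If $0<t\le u_0/L$, then $\gamma(zt)\ne0$ implies $z\ge L$. The substitution $u=zt$ thus yields
\[
\E\{e^{itZ\Theta}\Delta(tZ)\}=c_Zt^r\Big\{R(t)-R(t)\int\gamma(u)\Delta(u)u^{-r-1}du\Big\}=0
\]
for these $t$. Let $N$ be independent of $(Z,\Theta)$, with a Schwartz density whose Fourier transform vanishes outside $[-u_0/L,u_0/L]$. Then $W=Z\Theta+N$ satisfies (\ref{mask}). The remaining assertions follow from $\theta/2\le\theta-g_z\le3\theta/2$ and $\int|x|^r\theta(x)dx<\infty$.
\end{proof}

\begin{lemma}\label{lem2}
Assume $k\ge1$ is an integer, $\E|Y|^k<\infty$, and $m_j=0$ for $j<k$. Then
\[
\psi_k(y)=\E\{\xi(Y-y)^{k-1}I(Y>y)\}/(k-1)!
\]
is integrable and not identically zero, and $\int\psi_k=m_k/k!$. Moreover, (M$_{k-1}$) holds if and only if $\psi_k$ takes both positive and negative values.
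\end{lemma}

\begin{proof}
Since $m_j=0$ for $j<k$, we may replace $I(Y>y)$ by $-I(Y\le y)$ in the definition of $\psi_k$. Using the first form for $y\ge0$ and the second for $y<0$ shows that $\psi_k$ is integrable. Taylor's formula gives $\int\psi_k=m_k/k!$ and $\Delta(t)=(it)^k\hat\psi_k(t)$. Hence $\psi_k\not\equiv0$ and
\[
K_{k-1}(\zeta)=i^{k-1}F(\zeta),\qquad\text{where }F(\zeta)=-\int\frac{\psi_k(y)}{y+\zeta}dy.
\]
Note that
\begin{equation}\label{poisson}
\operatorname{Im}F(-x+iv)=\int\frac{v\,\psi_k(y)}{(y-x)^2+v^2}dy.
\end{equation}
So (M$_{k-1}$) fails if $\psi_k$ does not change sign.

Conversely, suppose (M$_{k-1}$) fails. Then $u=\operatorname{Im}(aF)$ is a positive harmonic function on $\HH$ for some complex $a\ne0$. By dominated convergence,
\[
0\le\lim_{v\to\infty}v\,u(ve^{i\omega})=-\operatorname{Im}(ae^{-i\omega})\int\psi_k,\qquad0<\omega<\pi.
\]
Harnack's inequality gives $v\,u(iv)\ge u(i)>0$ for $v\ge1$, so $\int\psi_k\ne0$. Letting $\omega\to0$ and $\omega\to\pi$ now shows that $a$ is real. Letting $v\to0$ in (\ref{poisson}), we get $a\psi_k\ge0$ at all continuity points, and then everywhere by right continuity.
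\end{proof}

\begin{lemma}\label{lem3}
Assume $0\le p<s$ and $\E(|A|^s+|B|^s)<\infty$. Put $H(x)=\P(B>x)-\P(A>x)$, and assume one of the following two conditions:\\
(a). $p\ge1$, $A$ and $B$ have different distributions, and $\E\varphi(A)\le\E\varphi(B)$ for all convex $\varphi$.\\
(b). $p<1$ and $\liminf_{|x|\to\infty}\int_0^xH(y)dy>0$.\\
Then, for every $\rho<1$ close enough to one, there is a random vector $(S,N)$, independent of $(A,B)$, such that $S$ is bounded below by a positive constant, $\E(S^p+|N|^p)<\infty$, and $SA+N$ and $\rho(SB+N)$ are identically distributed.
\end{lemma}

\begin{proof}
Fix $r\in(p,s)$, with $r<1$ under (b). Put $\Psi(x)=\E(B-x)_+-\E(A-x)_+$ under (a) and $\Psi(x)=-\int_0^xH$ under (b). Under (a) the means are equal, so $0\le\Psi\le C\jb{x}^{1-s}$, and $\Psi\not\equiv0$. In both cases $\Psi$ is Lipschitz, $\Psi'=-H$, and
\begin{equation}\label{peak}
\sup_x\Psi(x)>\limsup_{|x|\to\infty}\Psi(x).
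\end{equation}

We may replace $A,B$ by $\tau A,\tau B$, where $\tau$ is independent and has a smooth density supported in $[1,2]$. Indeed, $\Psi(x)$ becomes $\E\{\tau\Psi(x/\tau)\}$, so the assumptions persist, and $\tau$ can be absorbed in $S$ at the end. The distributions $P_A,P_B$ then have densities of order $O(|x|^{-s-1})$ on $|x|>1$, and $h=\hat P_A-\hat P_B$ is smooth away from zero. Fix $t_0>0$ with $h(t_0)\ne0$.

We identify measures with their densities. Let $D_a$ denote the image under $x\mapsto ax$, so that $D_af(x)=f(x/a)/a$. For a finite measure $\nu$ on $(0,\infty)\times\R$, let $A_\nu$ be the mixture of the distributions of $aA+x$ with respect to $\nu(da,dx)$, and define $B_\nu$ likewise. We look for a positive measure $M$ with $A_M=D_\rho B_M$.

\smallskip
\emph{Step 1: a mixture whose distribution functions cross once.}
Take a band-limited density $\theta_0\asymp\jb{x}^{-s-2}$. If its scale is small, then $\theta_0*\Psi$ is uniformly close to $\Psi$ and attains its supremum by (\ref{peak}). Translate $\theta_0$ so that this happens at zero. Let $\omega\ge0$ be smooth and even, with compact support not containing zero and $\omega(t_0)>0$. Define a real Schwartz function $\gamma$ by $\hat\gamma=\omega\overline{h}$, and scale $\omega$ down so that $|\gamma|\le\theta_0/2$. Then
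\[
(\gamma*\Psi)(0)-(\gamma*\Psi)(x)=\frac1{2\pi}\int\omega(t)|h(t)|^2\frac{1-\cos tx}{t^2}dt\ge c\min(1,x^2).
\]
For the density $\theta=\theta_0+\gamma$, put $\Phi=\theta*\Psi$ and $J=\Phi(0)-\Phi$. Since $\Phi''$ is bounded,
\begin{equation}\label{J}
c\min(1,x^2)\le J(x)\le Cx^2.
\end{equation}

For $0<v\le1$, let $w(v)=\min(1,Lv)^{r-1}$ under (a), with $L\ge1$ to be chosen, and let $w(v)=v^{r-1}$ under (b). Put $\nu_0=\int_0^1(\delta_{1/v}\otimes D_{1/v}\theta)\,w(v)dv$. As $\theta*P_A$ and $\theta*P_B$ are $O(\jb{x}^{-s-1})$, the densities $A_{\nu_0}$ and $B_{\nu_0}$ are $O(\jb{x}^{-r-1})$. We claim that
\begin{equation}\label{G}
G(x):=(B_{\nu_0}-A_{\nu_0})(x,\infty)=\int_0^1J'(xv)w(v)dv\quad\text{satisfies}\quad \frac{G(x)}x\asymp\jb{x}^{-r-1}.
\end{equation}
The upper bound follows from these density bounds and $G(0)=0$. Under (b), integration by parts and (\ref{J}) give
\[
xG(x)=J(x)+(1-r)\int_0^1J(xv)v^{r-2}dv\ge c\min(x^2,|x|^{1-r}).
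\]
Under (a), $dw$ is a probability measure on $[0,1/L]$, and
\[
xG(x)=\int\Phi(xv)dw(v)-\Phi(x)=J(x)-\int J(xv)dw(v).
\]
Here $0\le\Phi\le C\jb{x}^{1-s}$, $\Phi(0)>0$ and $w(v)\ge v^{r-1}$. So the first expression is at least $c|x|^{1-r}$ for $|x|\ge x_1$, where $x_1$ does not depend on $L$. For $|x|\le x_1$ the second is at least $cx^2-Cx^2/L^2$. A large $L$ proves (\ref{G}).

Now take a band-limited density $g_0\asymp\jb{x}^{-r-1}$ and let $\nu=\nu_0+\epsilon\,\delta_1\otimes g_0$. This adds $\epsilon\,g_0*H$ to $G$, where $g_0*H$ is $O(\jb{x}^{-r})$ and has a bounded derivative. For small $\epsilon>0$ the sum still has just one zero, which is simple, and has the same order as $G$ at infinity. After translating the second coordinate of $\nu$ to move this zero to the origin, we have
\begin{equation}\label{f}
(B_\nu-A_\nu)(x,\infty)=xf(x),\qquad f\asymp\jb{x}^{-r-1}.
\end{equation}

\emph{Step 2: a solution in which zero scale is allowed.}
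Put $\|g\|=\sup_x\jb{x}^{r+1}|g(x)|$, and note that $\|g_1*g_2\|\le C\|g_1\|\|g_2\|$. Let $\mathcal B_T$ be the Banach space of real continuous $g$ with $\|g\|<\infty$ and $\hat g=0$ outside $[-T,T]$. Choose $T>t_0$ with $\theta,g_0\in\mathcal B_T$. Then $A_\nu,B_\nu\in\mathcal B_T$. By (\ref{f}), $(xf)'=A_\nu-B_\nu$. Hence $\hat f$ is constant on each component of $|t|>T$, and since it vanishes at infinity, $f\in\mathcal B_T$.

Let $\nu^u$ be the image of $\nu$ under $(a,x)\mapsto(ua,ux)$, and let $\tilde\nu=\int_1^{1/\rho}\nu^u\,du/u$. From $u\,\partial_uD_uf=D_u(B_\nu-A_\nu)$ we get $B_{\tilde\nu}-A_{\tilde\nu}=D_{1/\rho}f-f$. Thus $n_0=f-A_{\tilde\nu}\in\mathcal B_T$ satisfies
\begin{equation}\label{base}
n_0+A_{\tilde\nu}=D_\rho(n_0+B_{\tilde\nu}).
\end{equation}
Let $\upsilon$ be the uniform distribution on $[1,1/\rho]$. Put $\tilde P_A=\int D_aP_A\,\upsilon(da)$, define $\tilde P_B$ likewise, and put $\tilde h(t)=\int h(at)\upsilon(da)$. For all $\rho$ close enough to one, $t_0/\rho<T$, $\tilde h$ has no zero in $[\rho t_0,t_0/\rho]$, and $n_0\ge f/2$, the last because $\|A_{\tilde\nu}\|=O(1-\rho)$. Fix such a $\rho$. The component $g_0$ of $\nu$ ensures that
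\begin{equation}\label{room}
\tilde\nu(da,dx)\ge c\,\upsilon(da)\jb{x}^{-r-1}dx.
\end{equation}

\emph{Step 3: moving $n_0$ to a positive scale $b$.}
We need one estimate. Let $\kappa$ be a Schwartz function, and let $P$ be a signed measure with $|P|([-1,1])\le1$ and a density bounded by $|x|^{-r-1}$ in absolute value on $|x|>1$. With $d=\min(r,1)/2$,
\begin{equation}\label{approx}
\|\kappa*D_bP-P(\R)\kappa\|\le C_\kappa b^d,\qquad0<b\le1.
\end{equation}
To see this, write the function as $\int\{\kappa(x-y)-\kappa(x)\}D_bP(dy)$. The part $|y|\le1$ has norm at most $C\int|by|^d|P|(dy)$. On $|y|>1$, the density of $D_bP$ is bounded by $b^r|y|^{-r-1}$, so that part has norm at most $Cb^r$.

Let $\mathcal E=\{e\in\mathcal B_{T/\rho}:\int e=0\}$. For $b\ge0$, define a bounded operator $\Lambda_b:\mathcal B_T^2\to\mathcal E$ by
\[
\Lambda_b(n,g)=n*D_bP_A+g*\tilde P_A-D_\rho(n*D_bP_B+g*\tilde P_B),
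\]
where $D_0P_A=D_0P_B=\delta_0$. Using (\ref{approx}) with $\hat\kappa=1$ on $[-T,T]$, so that $n=n*\kappa$, we see that $\Lambda_b\to\Lambda_0$ in operator norm as $b\downarrow0$.

We show that $\Lambda_0$ has a bounded right inverse. Take now a real Schwartz function $\kappa$ with $\hat\kappa=1$ for $|t|\le t_0$ and $\hat\kappa=0$ for $|t|\ge t_0/\rho$. For $e\in\mathcal E$, put
\[
n_1=\sum_{j\ge0}\kappa*D_{\rho^j}e-\sum_{j\ge1}(\delta_0-\kappa)*D_{\rho^{-j}}e.
\]
The first series converges by (\ref{approx}), and the terms of the second vanish once $\rho^{j-1}T\le t_0$. Hence $n_1\in\mathcal B_T$ and $\|n_1\|\le C\|e\|$. By telescoping, $\hat n_1(t)-\hat n_1(\rho t)=\hat e(t)$ for $|t|\le t_0$ and for $|t|\ge t_0/\rho^2$. So, with $e_1=e-\Lambda_0(n_1,0)$, the function $\hat e_1(t/\rho)$ is supported in $\rho t_0\le|t|\le t_0/\rho$. On this set $1/\tilde h$ agrees with the Fourier transform of a real Schwartz function. Therefore $\hat g(t)=\hat e_1(t/\rho)/\tilde h(t)$ defines $g\in\mathcal B_T$ with $\|g\|\le C\|e\|$, and $\Lambda_0(-g*\tilde P_A,g)=e_1$. The required right inverse is $Qe=(n_1-g*\tilde P_A,g)$.

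For small $b>0$, the operator $\Lambda_bQ$ has an inverse of norm at most two. Put
\[
(n,g)=Q(\Lambda_bQ)^{-1}(\Lambda_0-\Lambda_b)(n_0,0).
\]
Then $\Lambda_b(n_0+n,g)=\Lambda_0(n_0,0)$, and $\|n\|+\|g\|\to0$ as $b\downarrow0$. By (\ref{room}) and $n_0\ge f/2$,
\[
M=\tilde\nu+\upsilon\otimes g+\delta_b\otimes(n_0+n)
\]
is a nonzero positive measure when $b$ is small, and (\ref{base}) gives $A_M=D_\rho B_M$. It is carried by $[b,\infty)\times\R$ and has finite moments of all orders in $[0,r)$. Normalizing $M$ gives the distribution of $(S,N)$.
\end{proof}

\noindent\textbf{Remark 1.} Constant sign of $\psi_k$ means that the two conditional distributions of $Y$ are comparable in the $k$-convex order of Denuit, Lef\`evre and Shaked (1998). This is the usual stochastic order for $k=1$ and the convex order for $k=2$. For non-integer $p$, $K_p$ is the Poisson integral of its boundary values $\Gamma(-p)\E[\xi\{-i(Y+x)\}^p]$. So the half-plane requirement in (M$_p$) fails exactly when, for some real $(a,b)\ne(0,0)$,
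\[
\E[\xi\{a(Y-y)_+^p+b(y-Y)_+^p\}]\ge0\quad\text{for all }y.
\]
This is a two-sided form of the fractional stochastic dominance of Fishburn (1980).

\medskip
\noindent\textbf{Remark 2.} Three known ideas enter Lemma~\ref{lem1}. Equation (\ref{zero}) uses a zero of a Mellin transform to cancel a power law, as in Jacobsen et al.\ (2009); here the random location creates the zero. The correction $g_z$ is a form of the reproducing formula of Calder\'on (1964). Removing high frequencies with a compactly supported characteristic function is classical; see Chapter XV of Feller (1971).

\bigskip

First, we determine when a mask exists.

\begin{theorem}\label{thm1}
Assume $\E|Y|<\infty$. Then the following statements are equivalent:\\
(i). A mask exists.\\
(ii). $\P(X\le0,Y\le y)-q\P(Y\le y)$ takes both positive and negative values.\\
(iii). Condition (M$_0$) holds.
\end{theorem}

\begin{proof}
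The function in (ii) is $-\psi_1$. Hence (ii) and (iii) are equivalent by Lemma~\ref{lem2}, and they imply (i) by Lemma~\ref{lem1}. If $(Z,W)$ is a mask, then
\[
\E\psi_1\{(x-W)/Z\}=\E\{\xi I(YZ+W>x)\}=0\quad\text{for all }x.
\]
If $\psi_1$ did not change sign, integration in $x$ would give $\E Z\int|\psi_1|=0$ by Tonelli's theorem, which is impossible.
\end{proof}

\noindent\textbf{Remark 3.} If $\P(X\le0|Y=y)$ is monotone in $y$, as for a bivariate normal vector, there is no mask. For a nondegenerate bivariate $t$ vector with a finite mean, shifted so that $\P(X\le0)=q$, this conditional probability has positive limits as $y\to\pm\infty$ that do not depend on $q$. When $q$ is below both limits, (ii) holds. So at sufficiently extreme quantile levels a mask exists, however strong the correlation.

\medskip
\noindent\textbf{Remark 4.} The finite mean in Theorem~\ref{thm1} cannot be replaced by finite moments of all orders less than one. Let $Y$ be centered Cauchy with scale $1$ given $X\le0$ and scale $2$ given $X>0$. Then (ii) holds, while
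\[
u(\zeta)=\operatorname{Re}K_0(\zeta)=q(1-q)\log|(\zeta+2i)/(\zeta+i)|
\]
is positive and bounded. Integrating (\ref{mask}) against $(e^{-t}-e^{-vt})/t$ would give $\E u\{(W+i)/Z\}=\E u\{(W+iv)/Z\}$, and the right side tends to zero as $v\to\infty$. Hence there is no mask.

\bigskip

Second, we determine the possible moments of $Z$.

\begin{theorem}\label{thm2}
Assume $p>0$ and $\E|Y|^s<\infty$ for some $s>p$. Then a mask with $\E Z^p<\infty$ exists if and only if (M$_p$) holds. In that case it can be chosen with $Z\ge1$ and $\E|W|^p<\infty$.
\end{theorem}

\begin{proof}
Sufficiency and the last assertion follow from Lemma~\ref{lem1}. Let $(Z,W)$ be a mask with $\E Z^p<\infty$. Suppose there is a smallest integer $k\le p$ with $m_k\ne0$. Then $|\Delta(t)|\le Ct^k$, and $\Delta(t)/t^k\to i^km_k/k!$ as $t\downarrow0$. Dividing (\ref{mask}) by $t^k$ and using dominated convergence gives $m_k\E Z^k=0$, a contradiction.

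Thus $m_j=0$ for $j\le p$, and (\ref{Delta}) gives $\int_0^\infty|\Delta(tZ)|t^{-p-1}dt=CZ^p$. By Fubini's theorem,
\[
\E\Big\{Z^pK_p\Big(\frac{W+i}{Z}\Big)\Big\}=\int_0^\infty e^{-t}\,\E\{e^{itW}\Delta(tZ)\}\,t^{-p-1}dt=0.
\]
If the open set $K_p(\HH)$ were contained in a half-plane with the origin on its boundary, the left side would lie in the interior of that half-plane. Hence (M$_p$) holds.
\end{proof}

\begin{theorem}\label{thm3}
Assume all moments of $Y$ are finite. Then there is $p^*\in[0,\infty]$ such that, for $p\ge0$, a mask with $\E Z^p<\infty$ exists if and only if $p<p^*$. If all $m_j$ vanish, then $p^*=\infty$. Otherwise, with $k=\min\{j:m_j\ne0\}$,
\[
k-1\le p^*<k,
\]
and $p^*=k-1$ if and only if $\psi_k$ does not change sign.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm1} and~\ref{thm2}, the possible values of $p$ are those satisfying (M$_p$). They form an initial segment of $[0,\infty)$, which has no largest element since $r>p$ in Lemma~\ref{lem1}. This defines $p^*$. If all $m_j$ vanish, each $\psi_j$ has integral zero and so changes sign, and Lemma~\ref{lem2} gives $p^*=\infty$.

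Otherwise put $a=i^km_k/k!$ and $d=k-p$. If $0\le p<k-1$, then for $0<\omega<\pi$ dominated convergence gives
\[
\lim_{v\to\infty}v^dK_p(ve^{i\omega})=a\int_0^\infty\exp(iue^{i\omega})u^{d-1}du=a\Gamma(d)e^{id(\pi/2-\omega)}.
\]
The arguments of these limits cover an interval of length $d\pi>\pi$, so (M$_p$) holds. Hence $p^*\ge k-1$, and Lemma~\ref{lem2} settles the case of equality.

It remains to show that (M$_p$) fails for small $d\in(0,1/2]$. Since $\Delta(t)t^{-k}=i^k\hat\psi_k(t)$ is smooth and $\Delta,\Delta'$ are bounded, $\ell(t)=\Delta(t)t^{-k}-ae^{-t}$ satisfies $|\ell(t)|\le C\min(t,1/t)$ and $|\ell'(t)|\le C\min(1,1/t)$. We have
\[
K_p(\zeta)=a\Gamma(d)(1-i\zeta)^{-d}+\int_0^\infty e^{it\zeta}\ell(t)t^{d-1}dt.
\]
The integral is bounded by $C$ and, after integration by parts, by $C/(d|\zeta|)$, where $C$ does not depend on $d$. As $\Gamma(d)\ge1/(2d)$, its ratio to the first term has modulus at most
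\[
C\min(d,1/|\zeta|)(1+|\zeta|)^d\le Cd(1+1/d)^d,
\]
which tends to zero with $d$. Since $|\arg(1-i\zeta)^{-d}|\le d\pi/2$, we obtain $\operatorname{Re}(K_p/a)>0$ on $\HH$ for small $d$. Thus $p^*<k$.
\end{proof}

\noindent\textbf{Remark 5.} Let $Y$ be standard normal and, for $k\ge1$ and a small $\epsilon>0$, let
\[
\P(X\le0|Y=y)=q+\epsilon\,e^{y^2/2}\frac{d^k}{dy^k}\{(1+by)e^{-y^2}\}.
\]
Then $m_j=0$ for $j<k$, and $\psi_k$ is a nonzero multiple of $(1+by)e^{-y^2}$. Hence $p^*=k-1$ if $b=0$, and $k-1<p^*<k$ if $b\ne0$.

\bigskip

Third, we show that the same criterion governs model (\ref{model}). Recall that (\ref{simple}) fails when $(\varepsilon_t,\eta_t)$ is distributed as $(X,Y)$.

\begin{theorem}\label{thm4}
Let $(\varepsilon_t,\eta_t)$ be distributed as $(X,Y)$. Assume $\E Y=0$, $p\ge0$, and $\E|Y|^s<\infty$ for some $s>p$. Then some model (\ref{model}) with $\E\sigma_{t,x}^p<\infty$ satisfies (\ref{usual}) if and only if (M$_p$) holds. In that case, for every $\rho<1$ close enough to one, the model can be chosen stationary and ergodic, with
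\[
X_t=\rho X_{t-1}+V_t+c_1V_{t-1},
\]
$\sigma_{t,y}=1$, $\sigma_{t,x}$ bounded away from zero, and $\E|X_t|^p<\infty$. If $p\ge1$, one can take $c_1=0$.
\end{theorem}

\begin{proof}
Under (\ref{usual}), $(\sigma_{t,x},X_t-V_t)$ is a mask. So necessity follows from Theorems~\ref{thm1} and~\ref{thm2}.

Assume (M$_p$), and take $r$ and a mask $(Z_0,W_0)$ from Lemma~\ref{lem1}. For $\lambda\ge1$, put
\[
A=W_0,\qquad B=W_0+\lambda Z_0Y.
\]
Both have finite moments of all orders in $[0,r)$. Note that $Y$ is not constant, so it takes both signs.

If $p\ge1$, take $\lambda=1$. Conditional Jensen's inequality gives condition (a) of Lemma~\ref{lem3}; the distributions differ because the inequality is strict for $\varphi(x)=\sqrt{1+x^2}$. If $p<1$, then for $x>0$ and with constants independent of $\lambda$,
\[
H(x)\ge\P(\lambda Z_0Y>2x)-\P(|W_0|>x)\ge c\jb{x/\lambda}^{-r}-C\jb{x}^{-r},
\]
and the last bound also holds for $-H(-x)$. There is $x_1$ such that, for all large $\lambda$, this bound is nonnegative on $[x_1,\infty)$. Its integral over $[0,\lambda]$ tends to infinity with $\lambda$. Hence condition (b) holds for large $\lambda$.

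Take $(S,N)$ from Lemma~\ref{lem3}, independent of $(X,Y,Z_0,W_0)$, and put $Z=SZ_0$ and $W=SW_0+N$. Since $YZ+W=S(YZ_0+W_0)+N$, this is again a mask. Moreover, $Z$ is bounded away from zero, $\E(Z^p+|W|^p)<\infty$, and
\begin{equation}\label{inv}
W\ \text{ and }\ \rho(W+\lambda ZY)\ \text{ are identically distributed}.
\end{equation}

Let $z(w,\cdot)$ be the conditional quantile function of $Z$ given $W=w$. Let $\{\omega_t\}$ be independent uniform variables on $(0,1)$, independent of $\{(\varepsilon_t,\eta_t)\}$, and set
\[
\sigma_{t,x}=z(W_t,\omega_t),\quad V_t=\sigma_{t,x}\eta_t,\quad X_t=W_t+V_t,\quad W_{t+1}=\rho(W_t+\lambda V_t).
\]
By (\ref{inv}), the Markov chain $(W_t,\omega_t,\varepsilon_t,\eta_t)$ has a two-sided stationary version in which $(\sigma_{t,x},W_t)$ is distributed as $(Z,W)$, and $(\omega_t,\varepsilon_t,\eta_t)$ is independent of $W_t$ and the earlier states. Therefore (\ref{usual}) holds with $U_t=\varepsilon_t$. Also $X_t=\rho X_{t-1}+V_t+\rho(\lambda-1)V_{t-1}$, which has the stated form.

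Finally, $(Z,W)$ has a density that is positive on $[z_0,\infty)\times\R$ for some $z_0$. Since $\P(Y>0)>0$, for almost every $w$ the distribution of $W_{t+1}$ given $W_t=w$ has a component with a positive density on a right half-line. Thus, outside a null set of states, no two of the two-step transition distributions of the chain are mutually singular. The chain therefore has no invariant set of probability strictly between zero and one, and it is ergodic.
\end{proof}

\noindent\textbf{Remark 6.} Remark 5 with $k>p+1$ and $p\ge1$ gives the AR(1) example with normal innovations announced in the introduction. The volatility constructed above is a randomized function of the past, and we do not claim that it has a GARCH form.

For small $p$, the moving average term cannot always be dropped. Let $Y$ be standard normal and $\{X\le0\}=\{-2<Y<-1\}$, so that (M$_0$) holds. For a stationary AR(1) predictor with $0<\rho<1$, conditioning on $\varepsilon_t\le0$ and using (\ref{usual}) would make $X_t$ stochastically smaller than $\mu+\rho X_t$. Iteration gives $X_t\le\mu/(1-\rho)$, which is impossible because $\eta_t$ is unbounded above.

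\end{document}
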